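# THE MINIMAX VALUE OF RESOLUTION IN GLOBALLY COUPLED HEAVY-TAILED RESIDUAL FIELDS

Claude

*Autonomous unpublished manuscript*

## Abstract

When every residual of a predictor may depend a little on every input, the dependency graph is complete and graph-based guarantees give no credit for resolution. We determine how much credit is due. The residual field is a function of independent sources, and an arbitrary matrix $A$ bounds the $L^q$ influence of each source on each entry, $q\in(1,2]$. The target is the average of possibly unequal means, under a known bound on the pooled centered $q$-th moment. We define an evidence count $N_{\mathrm{eff},q}(A,\delta)$ through an explicit concave coverage program. For Lipschitz fields, the minimax error at confidence $1-\delta$, measured in units of the moment scale and capped at one, is of order $(\log(1/\delta)/N_{\mathrm{eff},q})^{1-1/q}$. This holds with absolute constants for every $A$ and every $\delta\le3/8$. Without the Lipschitz condition, the count is correct within a factor growing like $\log\log(1/\delta)$, and this gap occurs. The main tool extends read-$k$ concentration from disjoint receptive fields to graded influences. Evaluating the count gives sharp resolution laws for lattice fields.

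## 1 Introduction

A restoration or reconstruction system produces $m$ residuals for each of $n$ observations. Anonymous (2026) asked how much evidence these $nm$ heavy-tailed, dependent numbers contain. That paper bounds the estimation error through colorings of a dependency graph, with matching lower bounds for equal blocks at fixed confidence.

It also identifies an obstacle: a globally coupled predictor need not have any useful graph. Deconvolution, tomographic inversion and attention can spread each input over the whole output. Most of these effects may be tiny, but a graph records only whether they vanish. The resulting count is $n$ at every resolution. We therefore ask:

*How much evidence does a residual field contain when dependence is graded and no two coordinates need be independent?*

We describe dependence by a matrix $A$, whose entry $A_{vi}$ bounds the $L^q$ change in residual $v$ when an independent source $i$ is resampled. Put $a_q=(q-1)/q$. For Lipschitz fields under a pooled $q$-th moment bound, we prove that the normalized minimax error, capped at one, satisfies

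$$r_\delta\asymp\left(\frac{\log(1/\delta)}{N_{\mathrm{eff},q}(A,\delta)}\right)^{a_q},\qquad 0<\delta\le 3/8.\tag{1}$$

No sparsity, geometry, decay or stationarity is imposed on $A$. The count measures how much of the field can be displaced by shocks whose joint probability is $\delta$. It depends on $\delta$ because rarer shocks are larger and reach more weakly coupled entries.

**Contributions.**

1. **A minimax evidence count.** Theorems 1 and 3 prove (1) with absolute constants. A trimmed mean attains it, and linear fields are least favorable.
2. **Concentration under graded dependence.** Theorem 2 controls bounded sums from an arbitrary matrix of $L^q$ influences. It extends (1) to non-Lipschitz fields at a cost of order $\log\log(1/\delta)$ in the count. Proposition 1 shows that this cost can be necessary.
3. **Resolution laws.** We evaluate the rate for arbitrary receptive fields and for power-law and exponential kernels. We also determine it for $n\gtrsim\log(1/\delta)$ i.i.d. observations with any influence matrix.

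## 2 Related work and positioning

**Heavy-tailed estimation.** For i.i.d. data, the optimal deviation rates are known (Catoni, 2012; Devroye et al., 2016), as are sharp asymptotic constants (van Parys and Zwart, 2026). Our estimator follows the minimum-distance principle of Donoho and Liu (1988). Its deterministic analysis is the resilience argument of Steinhardt et al. (2018).

**Graphs and shared sources.** Janson (2004) obtains concentration from fractional colorings. Finner (1992), Gavinsky et al. (2015) and Wang et al. (2014) treat functions of overlapping sets of independent variables. These results require exact zeros in $A$. We build on the entropy proof of Gavinsky et al. and on the sequential coupling of Marton (1986).

**Functional dependence.** Our influences are the dependence measures of Wu (2005), extended to fields by El Machkouri et al. (2013). Nagaev-type inequalities are available for stationary sequences (Liu et al., 2013; Jirak, 2026), and Chen and Wu (2018) obtain polynomial tails for bounded functions of linear processes. Under geometric decay, Zhang (2021) and Xu et al. (2026) prove Bernstein inequalities with logarithmic losses in the sample size. Liu and Zhang (2021) remove those losses for Lipschitz functions of finite-variance linear processes.

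**Positioning.** These functional-dependence inequalities organize the sources by lag or distance. We use the dyadic telescoping familiar from Liu et al. (2013), but rank each source by its influence relative to the information a rare event carries about it. This removes the need for geometry. We know of no earlier two-sided characterization of the estimation error for general influence matrices.

## 3 Residual fields, influences, and robust estimation

### 3.1 Target risk and influence classes

Let $\xi=(\xi_1,\dots,\xi_N)$ have independent components in standard Borel spaces, with law $P=\bigotimes_iP_i$. Let $\xi'$ be an independent copy. For a function $Y$ of $\xi$, let $Y^{(i)}$ be its value after replacing $\xi_i$ by $\xi_i'$. We use $0\cdot\infty=0$.

**Definition 1 (Influences).** Let $\alpha\in[0,\infty]^N$. The function $Y$ *has influences $\alpha$* if $\|Y-Y^{(i)}\|_q\le\alpha_i$ for all $i$. It is *$\alpha$-Lipschitz* if there are measurable pseudometrics $d_i$ such that

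$$\|d_i(\xi_i,\xi_i')\|_q\le1,\qquad |Y(x)-Y(y)|\le\sum_i\alpha_id_i(x_i,y_i).$$

The second property implies the first. For a network, it follows from entrywise Jacobian bounds and $q$-th moments of the sources.

A residual field consists of functions $X_v$ of $\xi$, indexed by $v\in[n]\times[m]$. Write $\langle x\rangle=(nm)^{-1}\sum_vx_v$. As in Anonymous (2026), the target is $R=\langle\mathbb EX\rangle$, and the individual means may differ. We assume

$$\big\langle\mathbb E|X-R|^q\big\rangle\le V_q.\tag{2}$$

Fix a nonzero matrix $A\in[0,\infty]^{nm\times N}$. Let $\mathcal P(A)$ contain all laws of fields satisfying (2) in which each $X_v$ has influences $(V_q^{1/q}A_{vi})_i$. Define $\mathcal P_{\rm Lip}(A)\subseteq\mathcal P(A)$ using the Lipschitz property. Only $X$ is observed. The sources, their laws and the functions are unknown.

For a class $\mathcal P$, define the capped minimax radius

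$$r_\delta(\mathcal P)=1\wedge\inf\Big\{r:\ \exists\,\widetilde R,\ \sup_{\mathcal P}\Pr\big(|\widetilde R-R|>V_q^{1/q}r\big)\le\delta\Big\}.$$

Randomized estimators are allowed. Constants $c,C$, and those implicit in $\asymp$, are absolute unless stated otherwise.

### 3.2 Moment-constrained trimming

Call a set $S$ of entries *admissible* if

$$\min_z\sum_{v\in S}|X_v-z|^q\le4nmV_q.$$

Let $\widehat R$ be the average of $X$ over a largest admissible set $\widehat S$, with a fixed rule for ties. It suffices to search over runs of consecutive order statistics. The estimator uses only $q$ and $V_q$.

## 4 Evidence counts and upper bounds

Fix $\delta\in(0,3/8]$ and put

$$\Lambda=7\vee\log(1/\delta),\qquad\mathcal S=\{\Lambda,\Lambda/2,\Lambda/4,\dots\}\cap[7,\infty),\qquad L=|\mathcal S|\le\log_2\Lambda.$$

The smallest element $s_0$ of $\mathcal S$ lies in $[7,14)$.

**Definition 2 (Coverage and evidence count).** Let $h_s(p,\alpha)=\min\{p,\ \alpha e^{s/q}p^{a_q}\}$. A *plan* is a nonnegative array $\pi=(\pi_{is})_{i\in[N],s\in\mathcal S}$. Its *coverage* at level $\varepsilon>0$ is

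$$\Gamma(\pi,\varepsilon)=\frac1{nm}\sum_v\min\Big\{1,\ \sum_{i,s}h_s\big(\pi_{is},\varepsilon^{1/q}A_{vi}\big)\Big\}.$$

Put

$$\Pi=\Big\{\pi:\sum_{i,s}s\,\pi_{is}\le\Lambda\Big\},\qquad G(\varepsilon)=\max_{\pi\in\Pi}\Gamma(\pi,\varepsilon).$$

Let $\varepsilon_*$ be the unique positive solution of $G(\varepsilon)=\varepsilon$, and define

$$N_{\mathrm{eff},q}(A,\delta)=\Lambda/\varepsilon_*.\tag{3}$$

To interpret this, take $V_q=1$. A shock of probability $\pi_{is}e^{-s}$ at source $i$ can move entry $v$ by about $A_{vi}(e^s/\pi_{is})^{1/q}$. Raising its frequency to $\pi_{is}$ costs about $s\pi_{is}$ in log-probability. Condition (2) allows a fraction $\varepsilon$ of the means to sit at height $\varepsilon^{-1/q}$. Thus $\varepsilon_*$ is the largest fraction on which affordable shocks can imitate a legitimate change of means.

Coverage is concave in $\pi$, so (3) can be computed by concave maximization and bisection.

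For non-Lipschitz fields, give each scale its own budget:

$$\Pi^+=\Big\{\pi:\sum_is\,\pi_{is}\le\Lambda\text{ for every }s\in\mathcal S\Big\}.$$

Define $G^+$ and $\varepsilon_+$ accordingly. Appendix A shows that both fixed points exist and that

$$\varepsilon_*\le\varepsilon_+\le1\wedge L\varepsilon_*.\tag{4}$$

**Theorem 1 (Influence-aware risk bound).** *Let $q\in(1,2]$ and $\delta\le3/8$. For every law in $\mathcal P_{\rm Lip}(A)$, with probability at least $1-\delta$,*

$$|\widehat R-R|\le CV_q^{1/q}\varepsilon_*^{a_q},$$

*provided $C\varepsilon_*^{a_q}\le1$. For $\mathcal P(A)$, the same statement holds with $\varepsilon_+$ in place of $\varepsilon_*$.*

For selection among $M$ candidates, apply the theorem at level $\delta/M$. Minimizing $\widehat R$ then gives excess risk at most twice the largest of the resulting bounds.

### 4.1 Concentration from an influence matrix

Theorem 1 follows by applying the next inequality to clipped residuals and their $q$-th powers.

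**Theorem 2 (Graded read-$k$ inequality).** *Suppose each $Y_v$ takes values in $[-1,1]$ and has influences $(\varepsilon^{1/q}A_{vi})_i$. With probability at least $1-\delta/3$,*

$$\langle Y\rangle-\langle\mathbb EY\rangle\le2\langle\mathbb EY^2\rangle+C_0\,G^+(\varepsilon),$$

*where $C_0\ge1$ is absolute. If the $Y_v$ are Lipschitz with these coefficients, $G$ may replace $G^+$.*

The proof, in Appendix B, turns a rare event into one plan that controls the conditional bias of all entries at once.

## 5 Matching lower bounds and resolution laws

**Theorem 3 (Lower bound for every influence matrix).** *For every nonzero $A$, $q\in(1,2]$ and $\delta\le3/8$, we have $r_\delta(\mathcal P_{\rm Lip}(A))\ge c\,\varepsilon_*^{a_q}$. Consequently,*

$$r_\delta(\mathcal P_{\rm Lip}(A))\asymp\left(\frac{\Lambda}{N_{\mathrm{eff},q}}\right)^{a_q},\qquad c\left(\frac{\Lambda}{N_{\mathrm{eff},q}}\right)^{a_q}\le r_\delta(\mathcal P(A))\le C\left(\frac{L\Lambda}{N_{\mathrm{eff},q}}\right)^{a_q}.$$

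The construction converts an optimal plan into a nonnegative linear field driven by Poisson sources. With probability exceeding $\delta$, this field equals a deterministic member of the class with a different risk.

**Proposition 1 (The factor $L$ is necessary).** *For every $q\in(1,2]$ and $\delta\le e^{-7}$, there is a matrix $A$ with*

$$r_\delta(\mathcal P(A))\ge cL^{a_q}\,r_\delta(\mathcal P_{\rm Lip}(A)).$$

In this example, products of sources let one rare event act at all $L$ scales.

**Corollary 1 (Receptive fields).** *Suppose $A_{vi}=\infty$ for $v\in B_i$ and $A_{vi}=0$ otherwise. Let $u$ be the largest fraction of entries covered by at most $\lceil\Lambda\rceil$ of the sets $B_i$. Both classes have $r_\delta\asymp u^{a_q}$.*

Disjoint blocks of size $r$ give $u\asymp1\wedge r\Lambda/(nm)$, consistent with the block rate of Anonymous (2026). In the next examples, the within-observation graph is complete.

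**Corollary 2 (Lattice phase law).** *Index the coordinates by the torus $\mathbb Z_\ell^d$, with $m=\ell^d\ge2$ and sup-distance $|\cdot|$. Take one source per entry and*

$$A_{(t,x),(t',y)}=\mathbf 1\{t=t'\}\,\varphi(|x-y|).$$

*For $\delta\le e^{-7}$, the radius of both classes has the following order, capped at one. Here $\kappa=\beta q/d-1$, and constants depend only on $q,d,\beta$.*

| Kernel $\varphi(z)$ | Range | Minimax radius |
|---|---|---|
| $(1+z)^{-\beta}$ | $0\le\beta\le d/q$ | $(\Lambda/n)^{a_q}$ |
| $(1+z)^{-\beta}$ | $d/q<\beta<d$, $\ \delta\ge m^{-\kappa}$ | $n^{-a_q}(m^\kappa\delta)^{-1/q}$ |
| $(1+z)^{-\beta}$ | $\beta>d$, $\ \delta\ge m^{-\kappa}$ | $(nm\,\delta^{1/\kappa})^{-a_q}$ |
| $(1+z)^{-\beta}$ | $\beta>d/q$, $\ \beta\ne d$, $\ \delta<m^{-\kappa}$ | $\big(\Lambda/(n\log m)\big)^{a_q}$ |
| $e^{-z}$ | $d\ge2$ | $\big(\Lambda(\Lambda\wedge\ell)^{d-1}/(nm)\big)^{a_q}$ |

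*For the Lipschitz class, the last formula also holds when $d=1$.*

Thus resolution begins to help at $\beta=d/q$. At fixed confidence it has full value once $\beta>d$. When $\delta<m^{-\kappa}$, however, $m$ coordinates are worth only about $\log m$ independent ones.

The polynomial dependence on $\delta$ uses the freedom of observations to have different means. Enough identically distributed observations remove it.

**Proposition 2 (I.i.d. observations).** *Let the $n$ observations be i.i.d., each with a law in $\mathcal P(A_0)$, where $A_0\neq0$ has $m$ rows. Suppose $n\ge\lceil\Lambda\rceil$. Let $A'$ be block diagonal with $\lfloor n/\lceil\Lambda\rceil\rfloor$ copies of $A_0$. Then*

$$r_\delta\asymp N_{\mathrm{eff},q}(A',e^{-7})^{-a_q}.$$

*The same formula holds with $\mathcal P_{\rm Lip}(A_0)$ in place of $\mathcal P(A_0)$.*

## 6 Assumptions and scope

The results require independent sources and a valid moment bound. Computing an error bar also requires an upper bound on $A$, which we do not estimate. Errors above the scale $V_q^{1/q}$ are not characterized, and the constants are not optimized.

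For non-Lipschitz fields, the count is determined in general only within the factor $L$. Knowing that all means are equal can permit smaller errors than Theorem 3 allows. Finally, a field with a given dependency graph need not have a source representation with that overlap pattern. Our results therefore do not settle the minimax problem for abstract dependency graphs.

## 7 Conclusion

Resolution can add evidence even when no two coordinates are independent. For Lipschitz fields under a pooled moment bound, one coverage program determines how much, across influence matrices and confidence levels. Dropping the Lipschitz condition costs at most a factor of order $\log\log(1/\delta)$ in evidence.

## A Properties of the coverage program

Throughout the appendices, we rescale so that $V_q=1$.

The function $h_s$ is continuous, nondecreasing and concave in $p$, and vanishes at $p=0$. In particular, the maxima defining $G$ and $G^+$ are attained.

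Each of these two functions is positive, nondecreasing and at most one, and becomes nonincreasing after division by $\varepsilon^{1/q}$. Its ratio to $\varepsilon$ is therefore continuous and strictly decreasing from $\infty$ to $0$. This gives a unique fixed point in $(0,1]$, and

$$G(\varepsilon)\le\varepsilon_*^{a_q}\varepsilon^{1/q}\qquad(\varepsilon\ge\varepsilon_*).\tag{5}$$

The same inequality holds for $G^+$ and $\varepsilon_+$.

Since $\Pi\subseteq\Pi^+\subseteq L\Pi$ and $h_s(Lp,L^{1/q}\alpha)=Lh_s(p,\alpha)$, we have $G\le G^+$ and $G^+(L\varepsilon_*)\le LG(\varepsilon_*)=L\varepsilon_*$. This proves (4).

## B A transport lemma and the proof of Theorem 2

Unmarked expectations are under $P$.

**Lemma 1.** *Let $Q\le e^\Lambda P$ be a probability measure. There is a plan $\pi\in\Pi^+$ such that every $Y$ with $|Y|\le1$ and influences $\alpha$ satisfies*

$$\mathbb E_QY-\mathbb EY\le\tfrac12\mathbb EY^2+C\sum_{i,s}h_s(\pi_{is},\alpha_i).\tag{6}$$

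*There is also a plan in $\Pi$ for which (6) holds for every $\alpha$-Lipschitz $Y$ with $|Y|\le1$. Neither plan depends on $Y$ or $\alpha$.*

### B.1 Entropy preliminaries

Let $Q_i(\cdot\mid\xi_{<i})$ be the successive conditional laws of $Q$. Put

$$\lambda_i=\mathbb E_Q\,\mathrm{KL}\big(Q_i(\cdot\mid\xi_{<i})\,\|\,P_i\big),\qquad\lambda(I)=\sum_{i\in I}\lambda_i.$$

The chain rule gives $\sum_i\lambda_i\le\Lambda$. Together with convexity of relative entropy, it also gives $\mathrm{KL}(Q_I\|P_I)\le\lambda(I)$ for the marginals on $I$. The entropy variational inequality then yields, for every bounded function $U$ of $\xi_I$,

$$\mathbb E_QU\le\lambda(I)+\log\mathbb Ee^U.\tag{7}$$

Similarly, if $|Z|\le1$, apply the variational inequality to $(Z-\mathbb EZ)/2$ and use $e^x\le1+x+x^2$ on $[-1,1]$. For every law $Q'$,

$$\mathbb E_{Q'}Z-\mathbb EZ\le2\,\mathrm{KL}(Q'\|P)+\tfrac12\mathbb EZ^2.\tag{8}$$

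This also applies to marginals.

### B.2 General influences

Take $\pi_{is}=\lambda_i/s$, which lies in $\Pi^+$. For $j\ge0$, define

$$s_j=2^js_0\wedge\Lambda,\qquad\gamma_j=\frac{s_j}{2^js_0},\qquad I_j=\Big\{i:\alpha_i^q\ge\gamma_j^qe^{-s_j}\frac{\lambda_i}{s_j}\Big\},\qquad Y_j=\mathbb E[Y\mid\xi_{I_j}].$$

For each $j$, either $\gamma_j=1$ or $s_j=\Lambda$. The sets $I_j$ increase and eventually contain every $i$ with $\alpha_i>0$. Hence $Y_j=Y$ almost surely for large $j$.

Revealing source $i$ after a set $I$ gives the martingale increment $\mathbb E[Y-Y^{(i)}\mid\xi_{I\cup\{i\}}]$, whose $L^q$ norm is at most $\alpha_i$. Martingale differences $D_k$ satisfy $\mathbb E|\sum D_k|^q\le2\sum\mathbb E|D_k|^q$ (von Bahr and Esseen, 1965). Thus $U=(Y_{j+1}-Y_j)/(2\gamma_j)$ is centered, depends only on $\xi_{I_{j+1}}$, and obeys

$$\mathbb E|U|^q\le\gamma_j^{-q}\sum_{i\in I_{j+1}\setminus I_j}\alpha_i^q\le e^{-s_j}\frac{\lambda(I_{j+1})}{s_j}.\tag{9}$$

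For $x\le1$, we have $e^{sx}\le1+sx+e^s|x|^q$. This follows from the power series when $|x|\le1$, and from $e^{sx}\le1$ when $x<-1$. Since $\mathbb E(U\wedge1)\le0$, equations (7) and (9) give

$$s_j\,\mathbb E_Q(U\wedge1)\le\lambda(I_{j+1})+e^{s_j}\mathbb E|U|^q\le2\lambda(I_{j+1}).$$

If $\gamma_j=1$, then $U\le1$. Otherwise $s_j=\Lambda$, and

$$\mathbb E_Q(U-1)_+\le e^\Lambda\mathbb E|U|^q\le\lambda(I_{j+1})/s_j.$$

In both cases,

$$\mathbb E_Q(Y_{j+1}-Y_j)\le\frac{6\gamma_j\lambda(I_{j+1})}{s_j}=\frac{12\,\lambda(I_{j+1})}{2^{j+1}s_0}.$$

By (8), $\mathbb E_QY_0-\mathbb EY\le2\lambda(I_0)+\frac12\mathbb EY^2$. Summing, and using $s_0<14$, we obtain

$$\mathbb E_QY-\mathbb EY\le\tfrac12\mathbb EY^2+28\sum_{j\ge0}\frac{\lambda(I_j)}{2^js_0}.$$

A source that first appears in $I_j$ contributes $2\gamma_j\pi_{is_j}$ to the last sum. The definition of $I_j$, with $\gamma_j\le1$, gives $\gamma_j\pi_{is_j}\le h_{s_j}(\pi_{is_j},\alpha_i)$. This proves (6) with $C=56$.

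### B.3 Lipschitz influences

Let $f_i$ be the density of $Q_i(\cdot\mid\xi_{<i})$ with respect to $P_i$, and put $\nu_i=Q_{<i}\otimes P_i$. Then

$$\lambda_i=\int\phi(f_i)\,d\nu_i,\qquad\phi(f)=f\log f-f+1\ge0.$$

Successively draw $(\zeta_i,\zeta_i')$ from a maximal coupling of $Q_i(\cdot\mid\zeta_{<i})$ and $P_i$. Then $\zeta\sim Q$. Let $I=\{i:\alpha_i^q\ge\lambda_i\}$. Define $\zeta''$ to agree with $\zeta$ on $I$ and with $\zeta'$ elsewhere, and call its law $Q''$.

Given the joint past, $\zeta_i''$ has law $Q_i(\cdot\mid\zeta_{<i})$ if $i\in I$, and law $P_i$ otherwise. The chain rule and convexity give $\mathrm{KL}(Q''\|P)\le\lambda(I)$. By (8),

$$\mathbb E_{Q''}Y-\mathbb EY\le2\lambda(I)+\tfrac12\mathbb EY^2.\tag{10}$$

For $i\notin I$, put $g_i(x)=1\wedge\alpha_i\mathbb E\,d_i(x,\xi_i')$, so that $\|g_i\|_{L^q(P_i)}\le\alpha_i$. The triangle inequality and $|Y|\le1$ give

$$|Y(\zeta)-Y(\zeta'')|\le2\sum_{i\notin I}\mathbf 1\{\zeta_i\ne\zeta_i'\}\big(g_i(\zeta_i)+g_i(\zeta_i'))\big..$$

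On disagreement, the two coordinates have conditional subdensities $(f_i-1)_+$ and $(1-f_i)_+$. Hence

$$\mathbb E_QY-\mathbb E_{Q''}Y\le2\sum_{i\notin I}\int|f_i-1|\,g_i\,d\nu_i.\tag{11}$$

**Large densities.** Let $D_{is}=\{e^{s/2}<f_i\le e^s\}$ for $s\in\mathcal S\setminus\{\Lambda\}$, and let $D_{i\Lambda}=\{f_i>e^{\Lambda/2}\}$. Put $p_{is}=\int_{D_{is}}f_i\,d\nu_i$. On $D_{is}$, we have $\phi(f_i)\ge f_i(s/2-1)\ge sf_i/3$. Therefore

$$\sum_ss\,p_{is}\le3\lambda_i.\tag{12}$$

Moreover, $\int_{D_{is}}f_ig_i^q\,d\nu_i\le e^s\alpha_i^q$. For $s<\Lambda$, this follows from $f_i\le e^s$. For $s=\Lambda$, use $\int f_ig_i^q\,d\nu_i=\mathbb E_Qg_i^q$ and $Q\le e^\Lambda P$. Hölder's inequality and $g_i\le1$ now give

$$\int_{D_{is}}|f_i-1|g_i\,d\nu_i\le h_s(p_{is},\alpha_i).$$

**Bounded densities.** Outside these sets, $f_i\le e^7$, so $(f_i-1)^2\le2e^7\phi(f_i)$. Since $1/a_q\ge2$, it follows that $|f_i-1|^{1/a_q}\le e^{7/a_q}\phi(f_i)$. By Hölder's inequality, this region contributes at most $e^7\alpha_i\lambda_i^{a_q}$ to the integral in (11).

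For $i\notin I$, we have $\alpha_i\lambda_i^{a_q}\le h_{s_0}(\lambda_i,\alpha_i)$. For $i\in I$, we have $\lambda_i=h_{s_0}(\lambda_i,\alpha_i)$. Set

$$\pi_{is}=\big(p_{is}+\lambda_i\mathbf 1\{s=s_0\}\big)/17.$$

This plan depends only on $Q$, and it lies in $\Pi$ by (12) and $s_0<14$. Adding (10) and (11), and using $h_s(17p,\alpha)\le17h_s(p,\alpha)$, proves (6). ∎

### B.4 Proof of Theorem 2

Let $C\ge2$ be valid in Lemma 1, and take $C_0=4C$. Suppose the event $E$ on which the theorem fails has probability greater than $\delta/3\ge e^{-\Lambda}/3$. Then

$$Q=\tfrac14P(\cdot\mid E)+\tfrac34P\le e^\Lambda P,$$

and

$$\langle\mathbb E_QY-\mathbb EY\rangle>\tfrac12\langle\mathbb EY^2\rangle+CG^+(\varepsilon).$$

For each $v$, combine (6) with the trivial bound $\mathbb E_QY_v-\mathbb EY_v\le2$. The plan is the same for all $v$. Averaging bounds the left side by $\frac12\langle\mathbb EY^2\rangle+C\Gamma(\pi,\varepsilon)$, a contradiction. In the Lipschitz case, use the plan in $\Pi$. ∎

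## C Proof of Theorem 1

We treat the Lipschitz class. The other case is identical with $G^+$ and $\varepsilon_+$.

Take $C=48C_0$, define $\varepsilon$ by $\varepsilon^{a_q}=C_0\varepsilon_*^{a_q}$, and put $\tau=\varepsilon^{-1/q}$. By (5), $C_0G(\varepsilon)\le\varepsilon$. The hypothesis implies $\varepsilon\le1/16$.

Let $Y_v$ be $(X_v-R)/\tau$ clipped to $[-1,1]$. Clipping changes a number $x$ by at most $|x|^q$. Thus (2) gives

$$|\langle\mathbb EY\rangle|\le\varepsilon,\qquad\langle\mathbb EY^2\rangle\le\langle\mathbb E|Y|^q\rangle\le\varepsilon.$$

Theorem 2 applies to $Y$, $-Y$ and $|Y|^q/2$, since each is a 1-Lipschitz function of $(X-R)/\tau$. With probability at least $1-\delta$, it yields

$$|\langle Y\rangle|\le4\varepsilon,\qquad\langle|Y|^q\rangle\le4\varepsilon.\tag{13}$$

On this event, $S^*=\{v:|X_v-R|\le\tau\}$ is admissible and omits at most $4\varepsilon nm$ entries. Hence $\widehat S$ omits no more, and $T=S^*\cap\widehat S$ has at least $nm/2$ entries.

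Write $\bar X_S$ for the average over $S$. By Jensen's and Minkowski's inequalities, admissibility implies $\sum_S|X_v-\bar X_S|^q\le2^q\cdot4nm$. For $S\in\{S^*,\widehat S\}$, Hölder's inequality therefore gives

$$|\bar X_T-\bar X_S|=\frac1{|T|}\Big|\sum_{v\in S\setminus T}(X_v-\bar X_S)\Big|\le4\cdot4^{1/q}(4\varepsilon)^{a_q}=16\varepsilon^{a_q}.$$

Also, (13) gives $|\bar X_{S^*}-R|\le2\tau(4\varepsilon+4\varepsilon)=16\varepsilon^{a_q}$. The triangle inequality yields $|\widehat R-R|\le48\varepsilon^{a_q}$. ∎

## D Lower bounds

### D.1 Two elementary tools

**Lemma 2.** *Suppose $\mathcal P$ contains a law with risk $R$, and also the point mass at every $x$ in a set $E$. Suppose that, under this law, $\Pr(X\in E)>\delta/(1-\delta)$, and that $|\langle x\rangle-R|\ge\Delta$ on $E$. Then $r_\delta(\mathcal P)\ge1\wedge\Delta/2$.*

*Proof.* Consider an estimator with radius $r<\Delta/2$. On each input $x\in E$, it lies within $r$ of $\langle x\rangle$ with probability at least $1-\delta$. Under the first law, it therefore fails with probability greater than $\delta$. ∎

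For the second tool, take a finite set of pairs $\iota=(i,s)$, masses $\pi_\iota>0$, and weights satisfying

$$0\le w_{v\iota}\le1\wedge A_{vi}(\varepsilon e^s/\pi_\iota)^{1/q},\qquad x_v:=\sum_\iota\pi_\iota w_{v\iota}\le1.\tag{14}$$

Every plan supplies such weights with $\langle x\rangle=\Gamma(\pi,\varepsilon)$. Indeed, take the largest permitted $w_{v\iota}$, then scale down each row whose weighted sum exceeds one.

**Lemma 3.** *Let $\xi_{is}$ be independent Poisson variables with means $\eta_s\pi_{is}$, where $\eta_s\le1$. Treat $(\xi_{is})_s$ as source $i$, and put*

$$X_v=c_0\varepsilon^{-1/q}\sum_\iota w_{v\iota}\xi_\iota.$$

*Then $\langle\mathbb EX^q\rangle\le3c_0^q\langle x\rangle/\varepsilon$. If $c_0\sum_s(2\eta_se^s)^{1/q}\le1$, with the sum over the scales used, each $X_v$ is $(A_{vi})_i$-Lipschitz.*

*Proof.* The variable $Z=\sum_\iota w_{v\iota}\xi_\iota$ has mean and variance at most $x_v\le1$. Hence $\mathbb EZ^q\le\mathbb E(Z+Z^2)\le3x_v$.

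For the Lipschitz claim, use $d_i(y,z)=c_0\sum_s(e^s/\pi_{is})^{1/q}|y_s-z_s|$. Integer values give $\mathbb E|\xi_{is}-\xi_{is}'|^q\le\mathbb E(\xi_{is}-\xi_{is}')^2=2\eta_s\pi_{is}$. Now apply Minkowski's inequality. ∎

Centering increases a pooled $q$-th moment by at most a factor $2^q$. We use this below to verify (2).

### D.2 Proof of Theorem 3

Put $\varepsilon=\varepsilon_*$ and take an optimal plan.

**The case $\delta>e^{-7}$.** Here $\mathcal S=\{7\}$ and $\sum_\iota\pi_\iota\le1$. Apply Lemma 3 with $\langle x\rangle=\varepsilon$, $\eta_7=1/32$ and $c_0=e^{-7}$. The field belongs to $\mathcal P_{\rm Lip}(A)$ and has risk $c_0\varepsilon^{a_q}/32$. It vanishes with probability at least $e^{-1/32}>3/5$. Lemma 2 applies with $E=\{0\}$.

For the rest of the proof, $\delta=e^{-\Lambda}\le e^{-7}$.

**Choosing the scales.** Split $\mathcal S$ into three possibly empty groups: $s=\Lambda$, $s=\Lambda/2$, and $s\le\Lambda/4$. Coverage is subadditive, so one group has coverage at least $\varepsilon/3$. Retain only that group.

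Put $\sigma_s=\Lambda$ for either of the first two groups, and $\sigma_s=2s$ for the third. Write $\sigma_\iota=\sigma_s$ for $\iota=(i,s)$. Then

$$\sum_\iota\sigma_\iota\pi_\iota\le2\Lambda,\qquad\sum_se^{(s-\sigma_s)/2}\le1.\tag{15}$$

**Making each shock's effect proportional to its cost.** Choose weights satisfying (14) with $\langle x\rangle=\varepsilon/3$. Write $\bar w_\iota=\langle w_{\cdot\iota}\rangle$ and $\rho=\varepsilon/(12\Lambda)$.

Discard the pairs with $\bar w_\iota<\rho\sigma_\iota$. By (15), this reduces $\langle x\rangle$ by at most $\varepsilon/6$. For each remaining pair, multiply $\pi_\iota$ and divide $w_{\cdot\iota}$ by $\bar w_\iota/(\rho\sigma_\iota)\ge1$. This preserves each $x_v$, and it preserves (14) because $q>1$.

Now $\bar w_\iota=\rho\sigma_\iota$, so $\sum\sigma_\iota\pi_\iota\ge2\Lambda$. Decrease all masses by a common factor, which again preserves (14), until

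$$\sum_\iota\sigma_\iota\pi_\iota=\Lambda/4,\qquad\langle x\rangle=\varepsilon/48.$$

**The field.** Use Lemma 3 with $c_0=1/64$. Let $P$ be the source law with $\eta_s=32e^{-\sigma_s}\le1/32$. By (15), the resulting field belongs to $\mathcal P_{\rm Lip}(A)$. Let $Q$ be the auxiliary law with $\eta_s=1$.

For $T=\sum_\iota\sigma_\iota\xi_\iota$,

$$\langle X\rangle=\frac{c_0\varepsilon^{a_q}}{12\Lambda}\,T,\qquad\mathbb E_PT\le\Lambda/128.\tag{16}$$

We claim that

$$Q(\Lambda/32\le T\le\Lambda)\ge1/8.\tag{17}$$

For the first two groups, $T/\Lambda$ is Poisson with mean $1/4$, and $e^{-1/4}/4>1/8$. For the third group, $\mathbb E_QT=\Lambda/4$ and $\operatorname{Var}_QT\le\Lambda^2/8$. Thus $\mathbb E_Q[T(\Lambda-T)]\ge\Lambda^2/16$. The claim follows from

$$T(\Lambda-T)\le\frac{\Lambda^2}{32}+\frac{\Lambda^2}{4}\mathbf 1\{\Lambda/32\le T\le\Lambda\}.$$

**Changing measure.** Let $F$ be the event in (17) intersected with $\{\langle X^q\rangle\le c_0^q\}$. Lemma 3 gives $\mathbb E_Q\langle X^q\rangle\le c_0^q/16$. By Markov's inequality, $Q(F)\ge1/16$. At least one shock occurs on $F$, so there

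$$\frac{dP}{dQ}=\prod_\iota(32e^{-\sigma_\iota})^{\xi_\iota}\,e^{(1-32e^{-\sigma_\iota})\pi_\iota}\ge32e^{-T}\ge32\delta.$$

Hence $P(F)\ge2\delta$. Every realization of $X$ on $F$, viewed as a deterministic field, belongs to $\mathcal P_{\rm Lip}(A)$. By (16), its average exceeds $R$ by at least $c_0\varepsilon^{a_q}/512$. Lemma 2 proves the lower bound.

The remaining statements follow from Theorem 1, equation (4) and the cap in the definition of $r_\delta$. ∎

### D.3 Proof of Proposition 1

Take $N=2^{L-1}=\Lambda/s_0$ independent Bernoulli sources with mean $e^{-s_0/2}$. For $0\le j<L$ and $x\in[N]$, let $B_{jx}$ be the dyadic block of length $2^j$ containing $x$. With $s_j=2^js_0$, put

$$X_{jx}=\prod_{i\in B_{jx}}\xi_i,\qquad A_{(j,x),i}=(2e^{-s_j/2})^{1/q}\,\mathbf 1\{i\in B_{jx}\}.$$

This field belongs to $\mathcal P(A)$ and has $R\le e^{-7/2}$. It is identically one with probability $e^{-\Lambda/2}\ge2\delta$. Lemma 2 gives $r_\delta(\mathcal P(A))\ge1/3$.

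For $\pi\in\Pi$,

$$\Gamma(\pi,1)\le\frac1{LN}\sum_j2^j\sum_{i,s}h_s\big(\pi_{is},(2e^{-s_j/2})^{1/q}\big).$$

When $s_j\le4s$, bound $h_s$ by $\pi_{is}$. These terms total at most $8\sum_{i,s}s\pi_{is}/(LNs_0)\le8/L$.

When $s_j>4s$, bound $h_s$ by $2e^{-s_j/8}(1+\pi_{is})$. For each $j$, there are at most $j$ such scales, and $\sum_{i,s}\pi_{is}\le N$. These terms total at most

$$L^{-1}\sum_j2^{j+1}(j+1)e^{-s_j/8}\le C/L.$$

Thus $\varepsilon_*\le G(1)\le C/L$. Theorem 3 gives $r_\delta(\mathcal P_{\rm Lip}(A))\le CL^{-a_q}$. ∎

### D.4 Proof of Proposition 2

Put $B=\lceil\Lambda\rceil$ and $n'=\lfloor n/B\rfloor$. Let $\varepsilon$ be the fixed point for $A'$ at failure probability $e^{-7}$. At that level $L=1$, so the two programs coincide.

For the upper bound, we may assume $C\varepsilon^{a_q}\le1$. Apply Theorem 1 to $B$ disjoint groups of $n'$ observations. A median of the estimates has error at most $C\varepsilon^{a_q}$, except with probability at most $2^Be^{-7B/2}\le\delta$.

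For the lower bound, concavity gives an optimal plan that is identical on all $n'$ copies. Its mass per copy is at most $1/n'$. Use the construction from the first case of Appendix D.2 independently on all $n$ observations. They are i.i.d., with law in $\mathcal P_{\rm Lip}(A_0)$ and risk $e^{-7}\varepsilon^{a_q}/32$.

They all vanish with probability at least $e^{-n/(32n')}\ge e^{-B/16}$. This exceeds $3/5$ if $\Lambda=7$, and is at least $2\delta$ otherwise. Apply Lemma 2 with $E=\{0\}$. ∎

## E Evaluation of the count

**Proof of Corollary 1.** Write $p_i=\sum_s\pi_{is}$ and $z_v=\sum_{i:v\in B_i}p_i$. Coverage equals $\langle1\wedge z\rangle$ at every level $\varepsilon$. Placing mass $1/28$ at scale $s_0$ on each set of an optimal collection gives $\varepsilon_*\ge u/28$.

Conversely, every plan in $\Pi^+$ has $\sum_ip_i\le2\Lambda/s_0\le\Lambda$. Make $\lceil\Lambda\rceil$ independent draws, each selecting $i$ with probability $p_i/\lceil\Lambda\rceil$ and otherwise selecting nothing. Entry $v$ is covered with probability at least $1-e^{-z_v}\ge(1\wedge z_v)/2$. Hence $\varepsilon_+\le2u$. Apply Theorems 1 and 3. ∎

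**Proof of Corollary 2.** By concavity and symmetry, it suffices to consider plans $\pi_{is}=p_s/(nm)$. Put $y=nm\varepsilon$ and

$$H(z)=\sum_{x\in\mathbb Z_\ell^d}1\wedge z^{1/q}\varphi(|x|).$$

Then

$$nm\,\Gamma=nm\wedge\sum_sp_sH(ye^s/p_s).\tag{18}$$

Let $b(s)\in[1,m]$ solve $b=H(be^s)$, and put $y_s=\Lambda b(s)/s$. We have

$$nm\wedge\max_sy_s\le nm\,\varepsilon_*\le nm\,\varepsilon_+\le\Big(\sum_sy_s^{a_q}\Big)^{1/a_q}.\tag{19}$$

For the first inequality, spend the whole budget at one scale. For the last, note that when $p_s\le\Lambda/s$ and $y\ge y_s$, the corresponding term in (18) is at most $y_s^{a_q}y^{1/q}$.

For $z\ge1$, summing over distance shells gives

$$H(z)\asymp\begin{cases}m\wedge z^{1/q}m^{1-\beta/d},&0\le\beta<d,\\ m\wedge z^{d/(\beta q)},&\beta>d,\\ m\wedge(1+\log z)^d,&\text{exponential kernel}.\end{cases}$$

Solving $b=H(be^s)$ yields

$$b(s)\asymp m\,(1\wedge e^sm^{-\kappa})^{1/\max\{\kappa,q-1\}}$$

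for power laws with $\beta\ne d$, and $b(s)\asymp m\wedge s^d$ for the exponential kernel.

In every row of the table, $b(s)/s$ decreases at least geometrically along $\mathcal S$ away from its maximum, up to a constant factor. After capping at $nm$, the two ends of (19) are therefore comparable. The maximum of $b(s)/s$ has order

- $m$, if $\kappa\le0$;
- $b(\Lambda)/\Lambda$, if $\kappa>0$ and $\Lambda\le\kappa\log m$;
- $m/\log m$, if $\kappa>0$ and $\Lambda>\kappa\log m$;
- $(\Lambda\wedge\ell)^{d-1}$, for the exponential kernel with $d\ge2$.

Substitution into Theorems 1 and 3 gives the table.

Finally, take the exponential kernel with $d=1$. Then $H(z)\le C(1+\log_+z)$ for all $z>0$. For $\pi\in\Pi$, the inequalities $\log_+z\le\sqrt z$ and $p_s\le\Lambda/s$ bound the sum in (18) by

$$C\sum_s\big(sp_s+\sqrt{yp_s}\big)\le C'\big(\Lambda+\sqrt{y\Lambda}\big).$$

Thus $nm\varepsilon_*\le C''\Lambda$. The matching lower bound follows from (19) and $b(s_0)\ge1$. ∎
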